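\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,booktabs,algorithm,algorithmic}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathbb B}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title[Linear minimization complexity with an interior solution]{The Linear Minimization Complexity of Strongly Monotone Variational Inequalities with an Interior Solution}
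\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to absolute constants, how many linear minimizations are needed to solve an $L$-Lipschitz, $\mu$-strongly monotone variational inequality whose solution is at distance at least $\sigma$ from the boundary. We consider deterministic methods in high dimension whose operator evaluations and output lie in the convex hull of the starting point and the oracle's answers. For condition number $\gamma=L/\mu$, diameter $D$, initial distance $R$, with $\sigma,R\le D/4$, and target gap $\eps\le\mu R^2/8$, the answer is
\[
\gamma\,\frac{D^2}{\sigma^2}\,\log\frac{1+L\sigma^2/(2\eps)}{1+\gamma\sigma^2/R^2}.
\]
Thus the conditioning of the operator multiplies that of the set, even if the operator is affine and its evaluations are free. The matching algorithm does not need to know $\sigma$. For small $\eps$, the lower bound also holds for randomized methods. We further find the deterministic complexity for merely monotone operators, and for methods that may probe arbitrary points.
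\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the variational inequality problem (VIP)
\begin{equation}\label{vip}
\text{find}\quad x^*\in\V\quad\text{such that}\quad \ip{g(x^*)}{x-x^*}\ge0\quad\forall x\in\V .
\end{equation}
The set $\V\subset\R^n$ is compact and convex, has diameter at most $D$, and is accessed through a linear minimization oracle (LMO), $\lmo(c)\in\arg\min_{v\in\V}\ip cv$. The operator $g$ is defined on $\V$, where it is $L$-Lipschitz and $\mu$-strongly monotone, and $\gamma=L/\mu$. In traffic assignment, for example, an LMO call consists of shortest path computations, and it is natural to count these calls separately from evaluations of the link delays. Our interest is in the case where $x^*$ is at distance at least $\sigma>0$ from the boundary of $\V$. The closest results are the following.

\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{Frank-Wolfe with an interior minimizer \cite{GM}:} If $g$ is a gradient, the Frank-Wolfe (FW) iteration
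\[
x_{k+1}=x_k+\alpha_k\bigl(\lmo(g(x_k))-x_k\bigr)
\]
with line search needs $\mathcal O(\gamma(D/\sigma)^2\log(1/\eps))$ calls. The proof uses descent of the objective, which a general VIP lacks.

\item \textbf{Frank-Wolfe without an objective \cite{Gidel,Hough,Harks}:} For an interior saddle point, Gidel et al.\ prove linear convergence when the two blocks are weakly coupled. Hough proves convergence for monotone $C^1$ operators. Harks obtains an $\mathcal O(1/k)$ distance bound on polytopes, with a constant that depends on the instance.

\item \textbf{Sliding and dual methods \cite{LanZhou,HeH,Chen,JN}:} These methods approximate proximal steps by FW iterations, or solve a dual problem. They need no interior solution, and their LMO bounds on general sets are polynomial in $1/\eps$.

\item \textbf{A two-loop method for VIPs \cite{RMG}:} Rahimi Baghbadorani, Mohajerin Esfahani and Grammatico replace the projections in \cite{NS} by minimax problems, to which they apply \cite{Gidel}. Assuming that every subproblem has an interior solution, they state an overall complexity of $\mathcal O(\log^2(1/\eps))$. It is obtained by multiplying the lengths of the two loops.

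\item \textbf{Lower bounds for the LMO \cite{Jaggi,Lan,GL,Pok4,PokS}:} The rate $1/T$ in $T$ calls is optimal for smooth minimization over general sets and over smooth sets, and $T^{-4}$ is optimal when the objective and the set are both strongly convex. The hard objectives are simple quadratics, so the difficulty lies in the set alone.

\item \textbf{Lower bounds for the operator \cite{NY,ZHZ}:} First-order methods need $\Omega(\gamma\log(1/\eps))$ evaluations of $g$. This says nothing about LMO calls, since any number of evaluations may take place between two calls.
\end{enumerate}

The bounds in (v) and (vi) treat one oracle at a time. They do not show whether the product in (iv) is a cost of nesting two loops or a property of the problem. A method that stores all vertices and reuses them in later outer iterations might hope to pay the sum of the two costs. We show that it must pay their product, although one of the two logarithms can be removed.

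\textbf{Contribution.} Let $\|x_0-x^*\|\le R$, measure accuracy by the gap function used in \cite{NS,RMG}, and put $r_\eps=\sqrt{2\eps/\mu}$. For $0<r\le R$ define
\begin{equation}\label{Phi}
\phi(t)=\frac{\gamma D^2}{\sigma^2+t^2/\gamma},\qquad
\Phi(r)=2\int_r^R\phi(t)\frac{dt}{t}
=\gamma\frac{D^2}{\sigma^2}\log\frac{1+\gamma\sigma^2/r^2}{1+\gamma\sigma^2/R^2}.
\end{equation}
For $\sigma=0$ the integral equals $\gamma^2D^2(r^{-2}-R^{-2})$. Our main result is that deterministic methods that stay in the convex hull of the known feasible points need $\Theta(\Phi(r_\eps))$ LMO calls in high dimension. Table~\ref{tab} lists this result and its extensions, with their restrictions. The main construction builds the operator and the set together, so that the location of $x^*$ is hidden from both oracles.

\begin{table}[h]
\caption{Worst-case number of LMO calls in high dimension. All constants are absolute, and $\sigma\le D/4$. Except in the second row, $R\le D/4$. Hull methods are defined in Section~\ref{s2} and probing methods in Section~\ref{s4}.}\label{tab}
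\small
\begin{tabular}{lll}\toprule
Methods & Range & Complexity\\\midrule
deterministic hull & $r_\eps\le R/2$ & $\Theta(\Phi(r_\eps))$\\
deterministic hull, $\mu=0$ & $R=D$, $\eps\le LD^2/256$ & $\Theta\bigl(\min\{\frac{LD^4}{\sigma^2\eps},\frac{L^2D^4}{\eps^2}\}\bigr)$\\
deterministic probing & $\gamma\ge2$, $\sigma>0$, $\max\{r_\eps,\sigma\}\le R/4$ & $\Theta(\Phi(\max\{r_\eps,\sigma\}))$\\
randomized hull & $0<\sigma\le D/20$, $r_\eps\le\frac{\min\{R,\sigma\}}{4\gamma}$ & $\Theta(\Phi(r_\eps))$\\\bottomrule
\end{tabular}
\end{table}

\textbf{Roadmap.} Section~\ref{s2} fixes the oracle model and analyzes an inner FW routine. Section~\ref{s3} proves the upper bound. Section~\ref{s4} constructs the worst-case instances, and Section~\ref{s5} discusses the scope of the results.

\textbf{Notation.} Norms are Euclidean, $\B(x,r)$ is a closed ball, and $P_\E$ is the orthogonal projector onto a subspace $\E$. Logarithms are natural.

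\section{Assumptions and Technical Preliminaries}\label{s2}
We first specify the instances and the methods.

\begin{assumption}[Problem class]\label{ass}
The set $\V\subset\R^n$ is compact and convex with diameter at most $D$. The operator $g:\V\to\R^n$, a solution $x^*$ and the starting point $x_0\in\V$ satisfy:
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\V$;
\item $\ip{g(x)-g(y)}{x-y}\ge\mu\|x-y\|^2$ for all $x,y\in\V$;
\item $\|x_0-x^*\|\le R\le D$ and $\B(x^*,\sigma)\subset\V$, where $\sigma\ge0$.
\end{enumerate}
Unless stated otherwise, $\mu>0$.
\end{assumption}

\begin{definition}[Hull methods]
A hull method knows $x_0$ and all constants in Assumption~\ref{ass}. It may call the LMO in any direction. It may evaluate $g$, free of charge, at any points of the convex hull of $x_0$ and the LMO answers received so far. Its output must lie in this hull.
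\end{definition}

The name follows \cite{PokS}, but we do not restrict the directions. The methods of \cite{GM,Gidel,RMG}, and their away-step and fully corrective variants, work in such a hull. The rule is in fact forced on any method that stays feasible on every compact convex set. Indeed, all answers received so far remain valid if $\V$ is replaced by the current hull.

Accuracy is measured by the gap function $f$ of \cite{NS}, and for merely monotone operators by the Minty gap $f_0$:
\[
f(x)=\sup_{u\in\V}\Bigl\{\ip{g(u)}{x-u}+\frac\mu2\|x-u\|^2\Bigr\},\qquad
f_0(x)=\sup_{u\in\V}\ip{g(u)}{x-u}.
\]

\begin{lemma}[Gap and distance]\label{gap}
For $x\in\V$ we have $\frac\mu2\|x-x^*\|^2\le f(x)\le\frac1{2\mu}\|g(x)\|^2$ and $f_0(x)\ge\frac\mu4\|x-x^*\|^2$.
\end{lemma}
\begin{proof}
The first bound follows from $u=x^*$, and the second from $\ip{g(u)}{x-u}\le\ip{g(x)}{x-u}-\mu\|x-u\|^2$. For the third, $u=(x+x^*)/2$ gives $\ip{g(u)}{x-u}=\ip{g(u)}{u-x^*}\ge\mu\|u-x^*\|^2$.
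\end{proof}

Algorithm~\ref{inner} replaces the projection of a point $z$. As in \cite{LanZhou}, it applies FW to the squared distance. As in \cite{GK}, it returns two nearby points, of which only one need be feasible. Its stopping test contains a guess $s$ for $\sigma$, and it reports the resulting error $\delta$.

\begin{algorithm}[h]
\caption{Inner routine $\mathrm{FW}(x,z,\eta,s)$, returning $(x',y',\delta)$}\label{inner}
\begin{algorithmic}[1]
\LOOP
\STATE $d=z-x$. If $\|d\|\le\eta$, return $(x,z,0)$.
\STATE $v=\lmo(-d)$ and $G=\ip d{v-x}$. If $G\le\eta^2+s\|d\|/2$, return $(x,x,s\|d\|)$.
\STATE $x\leftarrow x+\min\{1,G/D^2\}(v-x)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Inner routine]\label{pin}
Let $x\in\V$, $\|x-y\|\le\eta$, $0<\eta\le D$ and $0\le s\le D$. Let $(x',y',\delta)=\mathrm{FW}(x,y-c,\eta,s)$, where $c\in\R^n$.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
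\item The routine makes at most $6D^2/\eta^2$ LMO calls. If $s>0$, it also makes at most $(D/s)^2(2+8\|x'-x\|/\eta)$ calls.
\item We have $\|x'-y'\|\le\eta$, and for every $u\in\V$,
\begin{equation}\label{three}
2\ip c{x'-u}\le\|y-u\|^2-\|y'-u\|^2-\tfrac12\|x'-x\|^2+3\eta^2+\delta .
\end{equation}
If $\B(u,s)\subset\V$, then \eqref{three} holds with $-\delta$ in place of $\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Put $z=y-c$. Let $d_t,G_t$ be the values in pass $t=0,1,\dots$, and let $H_t=\frac12\|d_t\|^2-\frac12\dist(z,\V)^2$. Convexity gives $G_t\ge H_t$, and each update satisfies
\[
H_{t+1}\le H_t+\min_{\alpha\in[0,1]}\{-\alpha G_t+\alpha^2D^2/2\}.
\]
Hence $H_t$ is nonincreasing, $H_1\le D^2/2$, and the usual induction \cite{Jaggi} gives $H_t\le2D^2/(t+2)$ for $t\ge1$. An update lowers $H_t$ by at least $G_t^2/(2D^2)$ if $G_t\le D^2$, and by more than $D^2/2$ otherwise. In both cases the decrease is at least $\eta^4/(2D^2)$. After $\lceil2D^2/\eta^2\rceil$ updates we have $H_t\le\eta^2$, so at most $2D^2/\eta^2$ more can follow. The number of calls is therefore at most $4D^2/\eta^2+2\le6D^2/\eta^2$.

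Now let $s>0$ and suppose there are $j\ge2$ calls. Since $H_1\le D^2/2$, an update with $G_t>D^2$ can only occur at $t=0$. Every other update has $G_t>s\|d_t\|/2$, and so multiplies $\|d_t\|^2$ by at most $1-s^2/(4D^2)$. Moreover, $\|d_{j-1}\|>\eta$ and $\|d_0\|\le\|z-x'\|+\|x'-x\|\le\|d_{j-1}\|+\|x'-x\|$. Thus
\[
\frac{(j-2)s^2}{8D^2}\le\log\frac{\|d_0\|}{\|d_{j-1}\|}\le\frac{\|x'-x\|}{\eta}.
\]

(b) We use
\[
2\ip{y-y'}{x'-u}=\|y-u\|^2-\|y'-u\|^2-\|y-x'\|^2+\|y'-x'\|^2
\]
and $\|y-x'\|^2\ge\frac12\|x-x'\|^2-\eta^2$. At the first exit, $c=y-y'$, $\|y'-x'\|\le\eta$ and $\delta=0$, which proves the claim. At the second exit, $y'=x'$ and $c=y-y'-d$, so we must add the term $2\ip d{u-x'}\le2G\le2\eta^2+\delta$. If $\B(u,s)\subset\V$, comparing $v$ with $u+sd/\|d\|$ bounds this term by $2G-2s\|d\|\le2\eta^2-\delta$.
\end{proof}

\section{An Optimal Frank-Wolfe Algorithm and Its Convergence Analysis}\label{s3}
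The change of sign in Proposition~\ref{pin}(b) shows that, if $s\le\sigma$, every error $\delta$ comes with equal progress towards $x^*$. The errors then have a small sum. Since this sum is observed, an unsuitable guess can be detected and halved. Algorithm~\ref{phase} combines this test with the forward-reflected-backward step of Malitsky and Tam \cite{MT}.

\begin{algorithm}[h]
\caption{$\mathrm{Phase}(x_0,r,N)$}\label{phase}
\begin{algorithmic}[1]
\STATE $\eta=r/(2\sqrt N)$, \ $s=D$, \ $x_{-1}=y_0=x_0$.
\LOOP
\STATE If $s<\eta$, set $s=0$.
\STATE Run the following trial for $k=0,\dots,N-1$:
\[
(x_{k+1},y_{k+1},\delta_{k+1})=\mathrm{FW}\Bigl(x_k,\ y_k-\tfrac1{8L}\bigl(2g(x_k)-g(x_{k-1})\bigr),\ \eta,\ s\Bigr).
\]
If $s>0$, abandon the trial before it exceeds $50ND^2/s^2$ LMO calls.
\STATE If the trial was completed and $\Delta=\sum_{k=1}^N\delta_k\le2r^2$, return $\bar x=\frac1N\sum_{k=1}^Nx_k$.
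\STATE $s\leftarrow s/2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{proposition}[One phase]\label{pph}
Let Assumption~\ref{ass} hold with $\mu\ge0$, and let $\|x_0-x^*\|\le r$ with $0<r\le D$. Algorithm~\ref{phase} makes at most $365ND^2/(\sigma^2+r^2/(4N))$ LMO calls, and
\begin{equation}\label{out}
\ip{g(u)}{\bar x-u}+\mu\|\bar x-u\|^2\le\frac{4L}{N}\bigl(\|x_0-u\|^2+3r^2\bigr)\qquad\forall u\in\V .
\end{equation}
\end{proposition}
\begin{proof}
Consider a trial run to its end, ignoring the limit on calls. Write $g_k=g(x_k)$, $\zeta_k=g_k-g_{k-1}$ and $\ell_k=\|x_k-x_{k-1}\|$, so that $\|\zeta_k\|\le L\ell_k$ and $\ell_0=0$. Since $2g_k-g_{k-1}=g_{k+1}-\zeta_{k+1}+\zeta_k$,
\begin{align*}
\sum_{k=0}^{N-1}\ip{2g_k-g_{k-1}}{x_{k+1}-u}
&=\sum_{k=1}^N\ip{g_k}{x_k-u}-\ip{\zeta_N}{x_N-u}+\sum_{k=0}^{N-1}\ip{\zeta_k}{x_{k+1}-x_k}\\
&\ge\sum_{k=1}^N\ip{g_k}{x_k-u}-L\sum_{k=1}^N\ell_k^2-L\|y_N-u\|^2-L\eta^2 .
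\end{align*}
The last step uses Young's inequality and $\|x_N-y_N\|\le\eta$. Divide by $4L$ and compare with the sum of the inequalities \eqref{three}. As $(3N+\frac14)\eta^2\le r^2$, we obtain
\begin{equation}\label{sum}
\frac1{4L}\sum_{k=1}^N\ip{g_k}{x_k-u}+\frac14\sum_{k=1}^N\ell_k^2\le\|x_0-u\|^2+r^2+\Delta,
\end{equation}
with $-\Delta$ in place of $\Delta$ if $\B(u,s)\subset\V$. An accepted trial has $\Delta\le2r^2$, so \eqref{out} follows from strong monotonicity and Jensen's inequality.

We next show that every trial with $s\le\sigma$ is accepted. Take $u=x^*$ in \eqref{sum}. Since $\ip{g_k}{x_k-x^*}\ge0$, we get $\frac14\sum_k\ell_k^2+\Delta\le2r^2$. Hence $\Delta\le2r^2$ and $\sum_k\ell_k/\eta\le\sqrt{8N}\,r/\eta\le6N$. If $s>0$, Proposition~\ref{pin}(a) bounds the number of calls by $50ND^2/s^2$, so the trial is not abandoned.

If $\sigma\ge2\eta$, the phase therefore ends with some $s>\sigma/2$. Summing the geometric series gives at most $\frac{800}3ND^2/\sigma^2$ calls. In all cases the total is at most $(\frac{200}3+6)ND^2/\eta^2$, where the second term accounts for $s=0$. Use the first bound when $\sigma\ge2\eta$ and the second otherwise.
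\end{proof}

\begin{theorem}[Upper bound]\label{upper}
Let Assumption~\ref{ass} hold and let $r_\eps\le R/2$. Starting from $x=x_0$ and $r=R$, repeat
\[
x\leftarrow\mathrm{Phase}(x,r,\lceil256\gamma\rceil),\qquad r\leftarrow r/2
\]
until $r\le r_\eps$. This deterministic hull method does not use $\sigma$. In every dimension it returns a point with $f(x)\le\eps$ after $\mathcal O(\Phi(r_\eps))$ LMO calls.
\end{theorem}

\begin{remark}[Overall complexity]
By \eqref{Phi}, the number of calls is
\[
\mathcal O\Bigl(\gamma\,\frac{D^2}{\sigma^2}\log\Bigl(1+\frac{L\sigma^2}{\eps}\Bigr)\Bigr).
\]
This is at most $\mathcal O(\gamma LD^2/\eps)$, also for $\sigma=0$. The change from sublinear to linear convergence occurs at $\eps\approx L\sigma^2$. Nothing is assumed about the solutions of the inner problems.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{upper}]
Consider a phase whose input $x_0$ satisfies $\|x_0-x^*\|\le r$. We have $4L/N\le\mu/64$, so \eqref{out} with $u=x^*$ gives $\|\bar x-x^*\|\le r/4$. The hypothesis thus passes to the next phase. It also follows that $\|x_0-u\|^2\le2\|\bar x-u\|^2+\frac{25}8r^2$ for every $u$. Substituting this into \eqref{out} gives $f(\bar x)\le\frac\mu2(r/2)^2$, which proves the accuracy claim.

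By Proposition~\ref{pph}, the phase with radius $r$ costs $\mathcal O(\phi(r))$ calls. The function $\phi$ is decreasing and $\phi(t)\le4\phi(2t)$. For every phase but the last, $[r/2,r]\subset[r_\eps,R]$ and $\phi(r)\log2\le\int_{r/2}^r\phi(t)\,dt/t$. For the last, $\phi(r)\log 2\le4\phi(2r_\eps)\log2\le4\int_{r_\eps}^{2r_\eps}\phi(t)\,dt/t$. The values $\phi(r)$ therefore sum to at most $5\Phi(r_\eps)/(2\log2)$.
\end{proof}

\section{Worst-Case Instances}\label{s4}
We use a resisting oracle in the sense of \cite{NY}. As in the classical bounds for operator evaluations \cite{NY,ZHZ}, the operator is built from a shift. The new element is the way in which the set controls access to it. Every new vertex is a sum of three parts: the revealed part of $x^*$, a step of length $\sigma$ in the requested direction, and a long component orthogonal to $x^*$. The shift is revealed only on the span of these sums.

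\textbf{The resisting oracle.} Let $\sigma,R\le D/4$ and $x_0=0$. Put
\[
q=\sqrt{\frac{\gamma-1}{\gamma+1}},\qquad\omega=1-q^2=\frac2{\gamma+1},
\]
and fix $b$ with $\|b\|^2=\omega R^2$. The operator will be
\begin{equation}\label{op}
g(x)=\mu x-\frac{\mu q}{\omega}(S-S^\top)x-\frac\mu\omega b,\qquad\|S\|\le1 .
\end{equation}
Since $S-S^\top$ is skew-symmetric, $g$ is $\mu$-strongly monotone with Lipschitz constant at most $\mu(1+4q^2/\omega^2)^{1/2}=\mu(1+q^2)/(1-q^2)=L$.

The oracle maintains the following objects:
\begin{itemize}[leftmargin=6mm]
\item vertices $v_0=0,v_1,\dots,v_t$, and an orthonormal basis $e_1,\dots,e_t$ of their span $\E$;
\item orthonormal vectors $z_1,\dots,z_t$ orthogonal to $b$, and the matrix $S_t=\sum_{i\le t}z_ie_i^\top$;
\item a vector $m$, and a subspace $\K$ containing $b$, $m$, $\E$, the $z_i$ and all queried directions.
\end{itemize}
Initially $t=0$, $m=b$ and $\K=\spn\{b\}$. An evaluation at a point of $\conv\{v_0,\dots,v_t\}$ is answered by \eqref{op} with $S_t$ in place of $S$. The call $\lmo(0)$ returns $v_0$. A call $\lmo(c)$ with $c\ne0$ is handled as follows.
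\begin{enumerate}[leftmargin=8mm]
\item Add $u=-c/\|c\|$ to $\K$. If $\max_i\ip u{v_i}\ge\ip um+\sigma$, return the first maximizing vertex.
\item Otherwise choose orthonormal $w_{t+1},z_{t+1}\perp\K$, add them to $\K$, and set
\[
v_{t+1}=m+\sigma u+\frac D4w_{t+1},\qquad e_{t+1}=\frac{v_{t+1}-P_\E v_{t+1}}{\|v_{t+1}-P_\E v_{t+1}\|}.
\]
Replace $m$ by $m+q\ip m{e_{t+1}}z_{t+1}$, return $v_{t+1}$, and increase $t$.
\end{enumerate}

\begin{proposition}[Completion of the instance]\label{plow}
Suppose at most $T$ LMO calls are made and $n\ge3T+2$. Then all answers are valid for an instance that satisfies Assumption~\ref{ass}, has the form \eqref{op}, and has $g(x^*)=0$. In the final state, $r=\dist(x^*,\E)$ lies in $(0,R]$ and
\[
\Phi(r)\le3200\,T .
\]
Moreover, $x^*=m+qrh$ for a unit vector $h\perp\K$.
\end{proposition}
\begin{proof}
\emph{Step 1: progress per vertex.} Let $a=m-P_\E m$, and let $\rho=\|a\|^2/\omega$. Initially $\rho=R^2$. Consider the creation of $v_{t+1}$, and put $\tau=\ip m{e_{t+1}}=\ip a{e_{t+1}}$. The vector $a$ becomes $a-\tau e_{t+1}+q\tau z_{t+1}$, so $\rho$ becomes $\rho'=\rho-\tau^2$.

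Let $k=a+\sigma(u-P_\E u)$. Then $v_{t+1}-P_\E v_{t+1}=k+\frac D4w_{t+1}$, where $w_{t+1}\perp a,k$. Hence
\[
\tau^2\le\omega\rho\,\frac{\|k\|^2}{\|k\|^2+D^2/16},\qquad \|k\|^2\le2(\omega\rho+\sigma^2)\le\frac{D^2}4 .
\]
Since $\omega\le\min\{1,2/\gamma\}$, this gives
\[
\rho'\ge\frac\rho5,\qquad \rho-\rho'\le\frac{128}{\gamma D^2}\,\rho\Bigl(\sigma^2+\frac\rho\gamma\Bigr).
\]
Consequently,
\[
\Phi(\sqrt{\rho'})-\Phi(\sqrt\rho)=\int_{\rho'}^{\rho}\frac{\gamma D^2\,d\xi}{\xi(\sigma^2+\xi/\gamma)}\le25\cdot128=3200 .
\]
As $\Phi(R)=0$, the final value $r=\sqrt\rho$ lies in $(0,R]$ and satisfies $\Phi(r)\le3200T$.

\emph{Step 2: the operator.} The identity $m=b+qS_tm$ holds initially. Each update preserves it, because $S_{t+1}z_{t+1}=0$. In the final state $\dim\K\le3T+1$, so there is a unit vector $h\perp\K$. Define
\[
x^*=m+qrh,\qquad p=x^*-P_\E x^*=a+qrh,\qquad S=S_t+\frac{hp^\top}{r}.
\]
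We have $\|p\|^2=\omega r^2+q^2r^2=r^2$, so $\dist(x^*,\E)=r$. The matrix $S$ maps the orthonormal system $e_1,\dots,e_t,p/r$ to the orthonormal system $z_1,\dots,z_t,h$, and vanishes on the orthogonal complement of the former. Thus $\|S\|=1$, $S^\top b=0$ and $S^\top Sx^*=x^*$. Furthermore,
\[
qSx^*=qS_tm+qrh=x^*-b .
\]
Applying $S^\top$ gives $S^\top x^*=qx^*$. Hence $q(S-S^\top)x^*=\omega x^*-b$, that is, $g(x^*)=0$. Finally, $b\perp Sx^*$ gives $\|x^*\|^2=\|b\|^2+q^2\|x^*\|^2$, so $\|x^*\|=R$.

\emph{Step 3: the set.} Let
\[
\V=\conv\bigl(\{v_0,\dots,v_t\}\cup\B(x^*,\sigma)\bigr).
\]
Then $x^*$ solves \eqref{vip}. Write $v_i=m_i+\sigma u_i+\frac D4w_i$, where $m_i$ and $u_i$ are the vectors used to create $v_i$. The difference $x^*-m_i$ lies in $\spn\{z_i,\dots,z_t,h\}$. It is therefore orthogonal to $m_i$, $u_i$ and $w_i$, and its norm is at most $\|x^*\|=R$. This gives $\|v_i-x^*\|^2\le R^2+\sigma^2+D^2/16\le D^2/4$. So $\V\subset\B(x^*,D/2)$, and its diameter is at most $D$.

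\emph{Step 4: validity of the answers.} Suppose $g$ was evaluated at $x$ when the vertices were $v_0,\dots,v_j$. Then $x$ is orthogonal to $p$, to $h$, and to $e_i$ and $z_i$ for all $i>j$. Hence $Sx=S_jx$ and $S^\top x=S_j^\top x$, and the answer was correct.

Now consider an LMO call with direction $u$. All subsequent increments of $m$ are orthogonal to $u$, and so is $h$. The threshold used in that call was therefore $\ip u{x^*}+\sigma$. The returned vertex reaches the threshold and is best among the vertices existing at the end of the call. No point of $\B(x^*,\sigma)$ exceeds the threshold. A later vertex does not exceed it either, since $\ip u{v_i}=\ip u{x^*}+\sigma\ip u{u_i}$. The answer thus maximizes $\ip u\cdot$ over $\V$.
\end{proof}

\begin{theorem}[Lower bound]\label{lower}
Let $\gamma\ge1$, $0\le\sigma\le D/4$ and $0<r_\eps\le R\le D/4$. Suppose that, in some dimension $n\ge3T+2$, a deterministic hull method reaches $f\le\eps$ within $T$ LMO calls on every affine instance satisfying Assumption~\ref{ass}, for every valid LMO. Then
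\[
T\ge\Phi(r_\eps)/3200 .
\]
In particular, for $r_\eps\le R/2$ the dimension-free complexity is $\Theta(\Phi(r_\eps))$.
\end{theorem}

\begin{remark}[Minimax problems]
Write \eqref{op} as $g(x)=(\mu I+J)(x-x^*)$ with $J^\top=-J$, and consider on $\V\times\V$ the function
\[
F(x,y)=\tfrac\mu2\|x-x^*\|^2+\ip{x-x^*}{J(y-x^*)}-\tfrac\mu2\|y-x^*\|^2 .
\]
Here $\nabla_xF=\mu x+Jy+g(0)$ and $-\nabla_yF=\mu y+Jx+g(0)$, which the resisting oracle can supply for $x,y\in\E$. An LMO call on $\V\times\V$ is two calls on $\V$. A deterministic hull method therefore needs $\Phi(r)/6400$ calls, in high dimension, to come within distance $r\le R$ of the saddle point $(x^*,x^*)$. So the bound also limits solvers for the minimax class used as an inner oracle in \cite{RMG}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{lower}]
Run the method against the resisting oracle, allowing at most $T$ LMO calls. By Proposition~\ref{plow}, this is also its run on a valid instance. The method must therefore stop with some $x\in\E$ satisfying $f(x)\le\eps$. Lemma~\ref{gap} gives $r\le\|x-x^*\|\le r_\eps$, so $\Phi(r_\eps)\le\Phi(r)\le3200T$. The matching upper bound is Theorem~\ref{upper}.
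\end{proof}

\textbf{Monotone operators.} The extension to $\mu=0$ is raised in \cite{RMG}. For fixed $\sigma>0$, an interior solution lowers the complexity from order $\eps^{-2}$ to order $\eps^{-1}$.

\begin{corollary}[Monotone VIPs]
Let $\mu=0$, $R=D$, $0\le\sigma\le D/4$ and $\eps\le LD^2/256$ in Assumption~\ref{ass}. The dimension-free complexity of reaching $f_0\le\eps$ with a deterministic hull method is
\[
\Theta\Bigl(\min\Bigl\{\frac{LD^4}{\sigma^2\eps},\ \frac{L^2D^4}{\eps^2}\Bigr\}\Bigr).
\]
\end{corollary}
\begin{proof}
For the upper bound, apply Proposition~\ref{pph} with $r=D$ and $N=\lceil16LD^2/\eps\rceil$. For the lower bound, use Proposition~\ref{plow} with initial distance $D/4$ and modulus $256\eps/D^2$, so that $\gamma=LD^2/(256\eps)\ge1$. On these instances, $f_0(x)\le\eps$ implies $\|x-x^*\|\le D/8$ by Lemma~\ref{gap}. Hence $3200T\ge\Phi(D/8)\ge2\phi(D/4)\log2$, which has the stated order.
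\end{proof}

\textbf{Methods that leave the hull.} A method that trusts the value of $\sigma$ can infer that some points outside the hull are feasible. Call a method \emph{probing} if it may submit any $x\in\R^n$, receiving $g(x)$ when $x\in\V$ and the message ``infeasible'' otherwise. Probes are free, but their number must have some bound $Q$ that does not depend on $n$. The output may be any point of $\V$.

\begin{theorem}[Probing methods]\label{probe}
Let $\gamma\ge2$, $\sigma>0$, $\bar r=\max\{r_\eps,\sigma\}$ and $4\bar r\le R\le D/4$. The dimension-free LMO complexity of reaching $f\le\eps$ with a deterministic probing method is $\Theta(\Phi(\bar r))$. For $r_\eps\le\sigma$ this equals
\[
\Theta\bigl(\gamma(D/\sigma)^2\log\min\{\gamma,R^2/\sigma^2\}\bigr).
\]
\end{theorem}
\begin{proof}
If $r_\eps\ge\sigma$, the upper bound is Theorem~\ref{upper}. Otherwise, use that theorem to enter $\B(x^*,\sigma)$. Since $x^*$ is interior, $g(x^*)=0$. The map $x\mapsto x-\mu g(x)/L^2$ therefore multiplies the distance to $x^*$ by at most $(1-\gamma^{-2})^{1/2}$. Its iterates stay feasible, and by Lemma~\ref{gap} they reach $f\le\eps$ without further LMO calls.

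For the lower bound, suppose $T<\Phi(2\bar r)/3200$ and take $n\ge3T+Q+3$. Extend the resisting oracle by adding every probe, and the output, to $\K$. Answer ``infeasible'' to each probe outside the current hull. The proof of Proposition~\ref{plow} is unaffected by the larger $\K$ and gives $r>2\bar r$. As $q>1/2$, we have $\ip h{x^*}=qr>\bar r$.

We check the new answers. Suppose a probe $x$ lies in $\V$, and write it as a convex combination of vertices and a point of $\B(x^*,\sigma)$. The probe and all vertices are orthogonal to $h$, whereas $\ip h\cdot>0$ on the ball. So the ball has weight zero. Let $v_i$ be the last vertex with positive weight. If $v_i$ had been created after the probe, then $w_i$ would be orthogonal to $x$ and to all earlier vertices. This is impossible because $\ip{w_i}{v_i}=D/4$. Hence $x$ was in the hull when it was submitted, and all answers are valid.

The output is orthogonal to $h$, so its distance to $x^*$ exceeds $r_\eps$ and the method fails. Finally, $\phi(t)\le4\phi(2t)$ and $4\bar r\le R$ give $\Phi(\bar r)\le5\Phi(2\bar r)$. The last formula in the statement follows from \eqref{Phi}.
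\end{proof}

\textbf{Randomized methods.} The resisting oracle adapts to the method. In the linear regime, a random polytope together with an independent random rotation is hard for all hull methods.

\begin{theorem}[Random instances]\label{rand}
Let $0<\sigma\le D/20$ and $r_0=\frac12\min\{R,\sigma\}$. Fix an integer $T\ge0$ with
\[
T<\frac{\gamma D^2}{400\,\sigma^2}\log\frac{r_0}{r_\eps}.
\]
For each $n$ there is a random pair $(\V,g)$, with $\V$ a polytope and $g$ affine, that satisfies Assumption~\ref{ass} with probability tending to one as $n\to\infty$. On this pair, the probability that a randomized hull method reaches $f\le\eps$ within $T$ LMO calls tends to zero, uniformly over methods.
\end{theorem}

If $r_\eps\le r_0/(2\gamma)$, the ratio inside the logarithm in \eqref{Phi} is at most $(r_0/r_\eps)^5$ for $r=r_\eps$. In that range Theorem~\ref{rand} matches Theorem~\ref{upper}.

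\begin{proof}
Scale so that $D=2$ and $\sigma\le1/10$, and let $x_0=0$. Fix an arbitrary method for each $n$, stopped after $T$ calls. Let $\xi_1,\dots,\xi_M$ be independent uniform unit vectors, with $M=\lceil(1-16\sigma^2)^{-n/2}\rceil$, and let $\V=\conv\{0,\xi_1,\dots,\xi_M\}$. The LMO returns the first optimal point of this list. Let $U$ be an independent Haar orthogonal matrix. Put $\theta=(\gamma-1)/(\gamma+1)$, fix $b$ with $\|b\|^2=(1-\theta^2)r_0^2$, and define
\[
g(x)=\tfrac{L+\mu}2(x-\theta Ux-b),\qquad x^*=\sum_{j\ge0}\theta^jU^jb .
\]
This operator is $L$-Lipschitz and $\mu$-strongly monotone, and $g(x^*)=0$. Let $v_1,v_2,\dots$ be the distinct nonzero LMO answers, in order of appearance, and set
\[
\E_t=\spn\{v_1,\dots,v_t\},\qquad\K_t=\spn\{b\}+\E_t+U\E_t .
\]
These subspaces are kept constant after the last new answer.

\emph{Step 1: the polytope.} For a subspace $\K$ of fixed positive dimension, $\|P_\K\xi_i\|^2$ has a beta distribution. For fixed $\tau\in(0,1)$ this gives
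\begin{equation}\label{cap}
\Pr(\|P_\K\xi_i\|\ge\tau)=(1-\tau^2)^{n/2+o(n)} .
\end{equation}
For a fixed unit vector $u$, the probability that $\max_i\ip u{\xi_i}<3\sigma$ is therefore doubly exponentially small in $n$. A union bound over a $\sigma$-net of the sphere, of size at most $(3/\sigma)^n$, shows that $\B(0,2\sigma)\subset\V$ with probability tending to one.

For each $i$, run the method with the same seed and the same $U$, but with $\xi_i$ deleted from the list. Stop this run if it breaks the hull rule. Its final subspace $\K^{(i)}$ has dimension at most $2T+1$ and is independent of $\xi_i$. The two runs agree until $\xi_i$ is first returned, so $v_{t+1}=\xi_i$ implies $\K_t\subset\K^{(i)}$. By \eqref{cap} and a union bound over $i$, with probability tending to one,
\begin{equation}\label{fresh}
\|P_{\K_t}v_{t+1}\|\le5\sigma\qquad\text{for all }t .
\end{equation}

\emph{Step 2: the rotation.} Below, $o(1)$ denotes a quantity tending to zero in probability. Fix the seed and the $\xi_i$, and condition on $Uv_1,\dots,Uv_t$. These data determine $v_{t+1}$. By invariance of Haar measure, $U$ is conditionally uniform among the orthogonal matrices with the given restriction to $\E_t$; this is the standard conditioning argument for adaptive queries, used for example in \cite{RSF}. Let $\mathcal W$ be any subspace of bounded dimension determined by the data. We use two consequences.
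\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item If the unit vector $e\perp\E_t$ is determined by the data, then $Ue$ is uniform on the unit sphere of $(U\E_t)^\perp$. Hence $\|P_{\mathcal W}Ue\|=o(1)$.
\item If an orthogonal matrix $O$ fixes $\K_t$ pointwise, then $U\mapsto OUO^\top$ preserves the conditional law and sends $x^*$ to $Ox^*$. So the bounded vector $x^*-P_{\K_t}x^*$ has a rotation-invariant law in $\K_t^\perp$, and its projection onto $\mathcal W$ is $o(1)$.
\end{enumerate}
Fact (a) holds for any adaptive sequence of queries to $U$. Applied inductively to $b,Ub,U^2b,\dots$, it shows that any fixed number of these vectors are pairwise orthogonal up to $o(1)$. Thus $\|x^*\|^2=r_0^2+o(1)$ and $\ip{x^*}b=\|b\|^2+o(1)$. With Step~1, this verifies Assumption~\ref{ass} with probability tending to one.

\emph{Step 3: progress per vertex.} Let $\alpha_t=\dist(x^*,\E_t)^2$ and $\beta_t=\dist(x^*,\K_t)^2$. We claim that
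\begin{equation}\label{inv}
\beta_t=\theta^2\alpha_t+o(1).
\end{equation}
Step~2 gives this for $t=0$. Let $e$ be the unit vector along $v_{t+1}-P_{\E_t}v_{t+1}$, which is almost surely nonzero for $n\ge T$. Put $\tau=\ip{x^*}e$, so that $\alpha_{t+1}=\alpha_t-\tau^2$. The space $\K_{t+1}$ is obtained from $\K_t$ by adding $v_{t+1}$ and then $Ue$. By (b), the first addition changes the squared distance by $o(1)$. By (a), $Ue$ has projection $o(1)$ onto $\K_t+\spn\{v_{t+1}\}$. Since $x^*=b+\theta Ux^*$, it also satisfies $\ip{Ue}{x^*}=\theta\tau+o(1)$. Hence $\beta_{t+1}=\beta_t-\theta^2\tau^2+o(1)$, which proves \eqref{inv}.

By \eqref{inv}, the vector $a=P_{\K_t}x^*-P_{\E_t}x^*\in\K_t$ has $\|a\|^2=(1-\theta^2)\alpha_t+o(1)$. Using (b) and \eqref{fresh}, we get
\[
\tau^2=\frac{\bigl(\ip a{v_{t+1}}+o(1)\bigr)^2}{1-\|P_{\E_t}v_{t+1}\|^2}\le\kappa\alpha_t+o(1),\qquad
\kappa=\frac{25\sigma^2(1-\theta^2)}{1-25\sigma^2}.
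\]
Here $\kappa\le1/3$ and $1-\theta^2\le4/\gamma$, so $-\log(1-\kappa)\le\frac32\kappa\le800\sigma^2/(\gamma D^2)$. Therefore
\[
\alpha_T\ge r_0^2\exp\Bigl(-\frac{800\sigma^2T}{\gamma D^2}\Bigr)-o(1).
\]
By the choice of $T$, we have $\alpha_T>r_\eps^2$ with probability tending to one. The output lies in $\E_T$, so Lemma~\ref{gap} gives $f>\eps$. Uniformity follows because the sequence of methods was arbitrary.
\end{proof}

\section{Further Discussion, Limitations, and Future Directions}\label{s5}
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{Consequences for algorithm design:} A single loop, adaptive inner accuracy, or reuse of all vertices cannot improve the dimension-free LMO count of Theorem~\ref{upper} by more than a constant among deterministic hull methods. Theorem~\ref{lower} allows $R$ to be arbitrarily small, so a good starting point does not remove the cost $\gamma(D/\sigma)^2$ of each halving of the error.

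\item \textbf{The role of the domain of $g$:} The factor $\gamma$ arises because $g$ is available only on $\V$. Suppose instead that Assumption~\ref{ass}(i)--(ii) hold on $\R^n$ and that $g$ can be evaluated anywhere. A point $z$ within $\frac12\min\{\sigma,r\}$ of an interior solution can then be found with no LMO calls. Theorem~\ref{upper}, applied to $x\mapsto x-z$, gives a hull point within distance $r\le D$ of $x^*$ after $\mathcal O((D/\sigma)^2\log(1+\sigma^2/r^2))$ calls.

\item \textbf{Relation to prior work:} Our upper bound does not rely on the inner rate quoted in \cite{RMG}. That rate requires the coupling constant $\nu$ of \cite[Theorem~1]{Gidel} to be positive. In both minimax subproblems of \cite{RMG}, the cross-Lipschitz constant is at least the modulus of strong concavity. This gives $\nu\le1-\sqrt2\,\mathrm{diam}(\V)/\sigma'<0$, where $\sigma'$ is the boundary distance of the maximizing block of the saddle point. That theorem therefore does not cover these subproblems. Algorithm~\ref{inner} needs no coupling condition.

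\item \textbf{Limitations and future directions:}
\begin{itemize}[leftmargin=5mm]
\item The lower bounds need a dimension that grows with the number of calls. They do not exclude faster convergence in fixed dimension or on structured sets such as flow polytopes.
\item For randomized methods, we match the upper bound only when $\sigma\le D/20$ and $r_\eps\le\min\{R,\sigma\}/(4\gamma)$. We do not know whether randomization helps at lower accuracy.
\item The absolute constants have not been optimized. The exact optimal contraction factor per LMO call remains open.
\end{itemize}
\end{enumerate}

\end{document}
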